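# Exact Hidden Markov Representation of Stationary Random Fields on Nonamenable Groups

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report determines which finite-valued stationary random fields are hidden Markov, and which are hidden Gibbs, when the sites form the Cayley graph of a finitely generated nonamenable group. A regular tree of degree at least three is the simplest example.

On such a graph *every* stationary field is a one-site function of a finite-state nearest-neighbor Markov field. The hidden field can be taken Gibbs, with no hard constraints and with a hiding function onto the observed alphabet, if and only if the observed field is *noisy*. This means that it arises from another stationary field by randomizing each site independently with a fixed positive probability. One state space, one hiding function and one potential serve for all noisy fields; only the temperature and the phase vary. These statements fail on every infinite finitely generated amenable group, so they characterize nonamenability.

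The starting point is the work of Geman, Kehagias and Künsch ([6], [13]), who asked how general hidden nearest-neighbor models are. On $\mathbb Z^d$ they proved approximation and consistency theorems in which the number of hidden states tends to infinity; see also [8]. On $\mathbb Z$, exact representability was characterized by Heller ([9]; see [2] for a survey). We know of no earlier characterization on a group that is not virtually cyclic. On $\mathbb Z^d$, $d\ge2$, we do not obtain one: we show that noisiness is necessary there but not sufficient.

The closest earlier result is Seward's theorem [17], which builds on an example of Ornstein and Weiss [14]. It says that every measure-preserving action of a nonamenable group is a factor of a finite-valued field, but it asserts no Markov property of that field. Other characterizations of amenability by random fields appear in [10] and [16]. The sources of our tools are indicated in §3.3.

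## 2 The case of a free subgroup

Throughout, $\Gamma$ is an infinite group with a finite symmetric generating set $S\not\ni1$. The neighbors of a site $t\in\Gamma$ are the sites $ts$, $s\in S$, and $\partial V=VS\setminus V$. Balls are centered at $1$. The group acts on configurations by $(gx)_t=x_{g^{-1}t}$, and a law is *stationary* if it is invariant under this action.

A field $X$ is *Markov* if, for every finite $V$, the variables $X_V$ and $X_{V^c}$ are conditionally independent given $X_{\partial V}$. The observed state space is $E=\{0,\dots,M-1\}$, $M\ge2$. A function $f:E'\to E$ acts on configurations by $\bar f(x)_t=f(x_t)$. A law on $E^\Gamma$ is *hidden Markov* if it is the law of $\bar f(X)$ for some $f$ and some stationary Markov field $X$ with a finite state space $E'$.

We begin with groups that contain a free group of rank two, which covers the regular trees. Here the construction is short, and the hidden field can even be recovered from the observed one.

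**Theorem 2.1** *Suppose that $\Gamma$ contains a free group of rank two. Let $Z$ be a stationary field with state space $E$ such that a.s. $gZ\ne Z$ for all $g\ne1$. Then $Z=\bar f(X)$ for a finite-state stationary Markov field $X$ which is a measurable, shift-equivariant function of $Z$.*

**Remarks.**

1. In particular, every essentially free probability-preserving action of such a group with a finite generating partition is *isomorphic* to a finite-state Markov field.

2. On a tree, $X$ need not be a tree-indexed Markov chain. The Markov property concerns finite sets $V$ only.

### 2.1 Two basic lemmas

Identify $E$ with $\mathbb Z/M$. Choose $a_1,\dots,a_4\in\Gamma$ which freely generate a free subgroup, and let $B$ be a ball containing them. A *flow* is an array $j=(j_{t,i})\in(E^4)^\Gamma$, where $j_{t,i}$ is the amount sent from $t$ to $ta_i$. Put

$$\operatorname{div}'j(t)=\sum_{i=1,2}(j_{t,i}-j_{ta_i^{-1},i}),\qquad \operatorname{div}''j(t)=\sum_{i=3,4}(j_{t,i}-j_{ta_i^{-1},i}).$$

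Call $j$ *balanced* if $\operatorname{div}'j=\operatorname{div}''j$. The first lemma says that balanced flows are rigid.

**Lemma 2.1.1** *If $V$ is finite, two balanced flows which agree on $(\partial V)B$ agree on $VB$.*

The second says that their divergence is nevertheless arbitrary.

**Lemma 2.1.2** *There is a flow $J$, depending measurably and equivariantly on $Z$, with $\operatorname{div}'J=\operatorname{div}''J=Z$ a.s.*

Given the lemmas, set $X_t=(J_{tb})_{b\in B}$. Then $Z_t=\operatorname{div}'J(t)$ is a function of $X_t$. By Lemma 2.1.1, $X_V$ is a.s. a function of $X_{\partial V}$, so $X$ is Markov. This proves the theorem.

### 2.2 Proof of Lemma 2.1.1

Let $k$ be the difference of the two flows. Suppose that $t'\in tB$ and that exactly one of $t,t'$ lies in $V$. A geodesic between them meets $\partial V$, so both lie in $(\partial V)B$, where $k$ vanishes.

It follows that the balance equation for $k1_V$ is the same as that for $k$ at sites of $V$, and is trivial at all other sites. Thus $k1_V$ is balanced and finitely supported.

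The edges $\{t,ta_i\}$ form a forest. If $k1_V\neq0$, the edges on which it is nonzero form a finite nonempty subforest, which has a leaf. At the leaf, exactly one term of the balance equation is nonzero, which is impossible. Hence $k=0$ on $V\cup(\partial V)B\supset VB$. □

### 2.3 Proof of Lemma 2.1.2

We use Theorem 1.5 of Conley, Marks and Tucker-Drob [4]. Consider a locally finite acyclic Borel graph on a standard probability space, in which no component has zero or two ends. The theorem provides a Borel map $p$, defined on a set of full measure, which sends each point to a neighbor and admits no infinite sequence $z^0,z^1,\dots$ with $p(z^{k+1})=z^k$.

Apply this to the configurations with trivial stabilizer, joining $z$ to $a_1^{\pm1}z$ and $a_2^{\pm1}z$. The components are 4-regular trees. By stationarity we may shrink the domain of $p$ to a $\Gamma$-invariant set of full measure.

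Given $z$ in this set, identify the site $t$ with the point $t^{-1}z$. Then $p$ equivariantly assigns to each site $t$ a parent among $ta_1^{\pm1},ta_2^{\pm1}$. There are no cycles, and by König's lemma each site has finitely many descendants.

Send from each site $t$ to its parent the sum of $z$ over $t$ and its descendants, with a minus sign if the edge is traversed against its orientation. Send nothing along the remaining $a_1$- and $a_2$-edges. The net outflow at $t$ is $z_t$, so $\operatorname{div}'J=Z$. The same construction with $a_3,a_4$ defines the other two coordinates of $J$. □

## 3 The general case

### 3.1 Gibbs measures

Let $\Phi=\{\Phi_W\}$ be a shift-invariant family of real functions, indexed by the finite sets $W\subset\Gamma$, with $\Phi_W$ depending only on $x_W$. Assume that $\|\Phi\|=\sum_{W\ni1}\|\Phi_W\|_\infty<\infty$. A *Gibbs measure* for $\Phi$ is a law whose conditional distributions on finite sets $V$ are

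$$\pi_V^\Phi[x_V|x_{V^c}]\propto\exp(-H_V^\Phi(x)),\qquad H_V^\Phi=\sum_{W\cap V\ne\emptyset}\Phi_W .$$

As in [6], $\mathcal G_s(\Phi)$ denotes the stationary Gibbs measures. A *nearest-neighbor* potential vanishes except on single sites and pairs of neighbors. For such a potential $\Psi$ on a finite set $E'$, and for a function $f$ from $E'$ *onto* $E$, put

$$\mathcal H(\Psi)=\{\nu\circ\bar f^{-1}:\ \nu\in\mathcal G_s(\Psi)\}.$$

The members of these sets are the *hidden Gibbs* laws. They are hidden Markov.

If $K$ is a stochastic matrix and $\lambda$ is the law of a field, $\lambda K$ denotes the law obtained by applying $K$ independently at each site. On any finite alphabet $A$ let

$$K_\delta(a,b)=(1-\delta)1_{[a=b]}+\delta/|A|.$$

A law is *noisy* if it equals $\lambda K_\delta$ for some stationary $\lambda$ and some $\delta>0$. For the alphabet $E$ we write $\mathcal N_\delta=\{\lambda K_\delta:\lambda\text{ stationary}\}$. This set is convex and weakly compact.

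We will use the following factorization. If $\eta<1$ and $K$ is a stochastic matrix with output alphabet $A$ and all entries at least $\eta/|A|$, then

$$K=K'K_\eta,\qquad K'(a,b)=\frac{K(a,b)-\eta/|A|}{1-\eta},\tag{1}$$

and $K'$ is stochastic.

Finally, $\Gamma$ is *amenable* if $\inf|\partial V|/|V|=0$, the infimum being over finite nonempty sets.

### 3.2 Main result

**Theorem 3.1** *Let $\Gamma$ be an infinite finitely generated group. For any $S$ and any $M\ge2$ the following are equivalent.*

*(a) $\Gamma$ is nonamenable.*

*(b) Every stationary law on $E^\Gamma$ is hidden Markov.*

*(c) The hidden Gibbs laws on $E^\Gamma$ are exactly the noisy laws.*

*(d) For some $N$, the hidden Gibbs laws with at most $N$ hidden states are weakly dense in the stationary laws on $E^\Gamma$.*

In the nonamenable case all the representations come from one model.

**Theorem 3.2** *Let $\Gamma$ be nonamenable. There are a finite set $E'$, a function $f$ from $E'$ onto $E$, a nearest-neighbor potential $\Psi$ and constants $c,C>0$, depending only on $\Gamma,S,M$, with the following properties.*

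*i) Every stationary law on $E^\Gamma$ is the image under $\bar f$ of a stationary Markov field with state space $E'$.*

*ii) $\mathcal N_\delta\subset\mathcal H(\beta\Psi)$ whenever $Ce^{-c\beta}\le\delta\le1$.*

*iii) For all sufficiently large $\beta$, every measure-preserving action of $\Gamma$ on a standard probability space is a factor of some $\nu\in\mathcal G_s(\beta\Psi)$.*

**Remarks.**

1. By (c) and ii), $\bigcup_\beta\mathcal H(\beta\Psi)$ contains every hidden Gibbs law on $E^\Gamma$, however many states were used to define it. So the hierarchy of models of [6] stops at a finite level on a nonamenable group, and on no amenable one.

2. The potential $\Psi$ does not depend on the observed law. That law is encoded in the choice of phase. In particular, we make no claim that it can be estimated by fitting the potential.

3. Suppose that a potential $\Phi$ on $E$ satisfies
$$\sum_{W\ni1}e^{2|W|}\|\Phi_W\|_\infty<\infty.\tag{2}$$
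This includes every summable pair interaction, however slowly it decays. On a nonamenable group, ii) and Lemma 3.3.3 below give $\mathcal G_s(\Phi)\subset\mathcal H(\beta\Psi)$ for large $\beta$. This is an exact counterpart of the approximation in Lemma 3.3.2 of [6].

### 3.3 Four basic lemmas

The hidden state space will be a finite vector space $G$ over a prime field $\mathbb F_q$. Suppose we are given subspaces $R_s\subset G\times G$, $s\in S$, such that $R_{s^{-1}}$ is obtained from $R_s$ by exchanging the coordinates. Call the edge $\{t,ts\}$ *violated* by $x$ if $(x_t,x_{ts})\notin R_s$.

Let $\Psi$ be the potential which charges one unit for each violated edge, and let $H(x)$ be the number of violated edges. The ground states $\mathcal C=\{x:H(x)=0\}$ form a compact shift-invariant group. Write $|x|$ for the size of the support of $x$.

The first lemma provides ground states which are stable and yet carry arbitrary data.

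**Lemma 3.3.1** *Let $\Gamma$ be nonamenable. For every sufficiently large prime $q$ there are $G$ and $(R_s)$ as above, a linear map $L:G\to\mathbb F_q$ and $c>0$ such that*

*i) $H(x)\ge c|x|$ for every finitely supported $x$;*

*ii) $\bar L$ maps $\mathcal C$ onto $\mathbb F_q^\Gamma$.*

Thermal fluctuations around these ground states are dependent. The second lemma shows that they can be completed to *exactly independent* noise. Let $U_\eta$ be the i.i.d. law on $G^\Gamma$ obtained by applying $K_\eta$ to the zero configuration, and let $*$ denote convolution.

**Lemma 3.3.2** *In the setting of Lemma 3.3.1 there is a constant $C_0$ with the following property. If $C_0e^{-c\beta}\le\eta<1$, then there are $\varepsilon\in\mathcal G_s(\beta\Psi)$ and a stationary probability $\kappa$ on $G^\Gamma$ such that $\kappa*\varepsilon=U_\eta$.*

The other two lemmas give the converses.

**Lemma 3.3.3** *For any $\Gamma$ and any finite alphabet, if $\Phi$ satisfies (2), there is $\eta\in(0,1)$ such that every $\nu\in\mathcal G_s(\Phi)$ equals $\lambda K_\eta$ for some stationary $\lambda$.*

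**Lemma 3.3.4** *Let $\Gamma$ be amenable, $0\le\delta<1$ and $N<\infty$. The laws in $\mathcal N_\delta$ which are hidden Markov with at most $N$ hidden states form a nowhere dense subset of $\mathcal N_\delta$.*

The code in Lemma 3.3.1 is a Tanner code [20], analyzed by the expansion argument of Sipser and Spielman [19]. The data are stored as in Shamir's secret sharing scheme [18], and the reduction to nearest neighbors uses local copies as in §3.5 of [6]. Bartholdi [1] obtained related linear maps from nonamenability, and Gibbs states of expander codes are studied in [15]. One-sided forms of noisiness are studied in [3] under the name extractability. The rank bound behind Lemma 3.3.4 goes back to Gilbert [7] in one dimension.

**Proof of Theorem 3.2.** Theorem 1.1 of [17] gives an integer $n_\Gamma$ such that every action as in iii) is a factor of a stationary field with $n_\Gamma$ states. Apply Lemma 3.3.1 with $q\ge\max(M,n_\Gamma)$. Choose any $f_0$ from $\mathbb F_q$ onto $E$, and put $E'=G$ and $f=f_0\circ L$. Part ii) of the lemma shows that $L$, and hence $f$, is onto.

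Every stationary law $\lambda$ on $\mathbb F_q^\Gamma$ has a stationary lift $\tilde\lambda$ to $\mathcal C$. To construct it, draw $z$ from $\lambda$, and then draw $x$ from Haar measure on the coset $\{x\in\mathcal C:\bar Lx=z\}$ of the compact group $\mathcal C\cap\ker\bar L$. The shifts are automorphisms of that group, so they preserve its Haar measure. Thus $\tilde\lambda$ is stationary.

*Part i).* Suppose that $x,x'\in\mathcal C$ agree on $\partial V$, with $V$ finite. The configuration $(x-x')1_V$ equals $x-x'$ at both ends of any edge touching $V$, and is zero at both ends of any other edge. It therefore violates no edge, and by Lemma 3.3.1 i) it is zero. So on $\mathcal C$ the values on $\partial V$ determine those on $V$, and every law on $\mathcal C$ is Markov. Now transfer the given law to $\mathbb F_q^\Gamma$ by a right inverse of $f_0$, and lift it.

*Part ii).* Since the $R_s$ are subspaces, adding an element of $\mathcal C$ to a configuration does not change which edges are violated. Such a translation maps Gibbs measures for $\beta\Psi$ to Gibbs measures for $\beta\Psi$. Averaging, we obtain

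$$\tilde\lambda*\varepsilon\in\mathcal G_s(\beta\Psi)\quad\text{for all stationary }\lambda\text{ and all }\varepsilon\in\mathcal G_s(\beta\Psi).\tag{3}$$

Let $\mu=\lambda_0K_\delta$. Put $\eta=\delta/M$ and $C=MC_0$, and take $\varepsilon,\kappa$ from Lemma 3.3.2. The stochastic matrix

$$K(a,b)=\frac{K_\delta(a,f_0(b))}{|f_0^{-1}(f_0(b))|},\qquad a\in E,\ b\in\mathbb F_q,$$

has entries at least $\eta/q$, so $K=K'K_\eta$ by (1). Write $\bar L\kappa$ for the image of $\kappa$ under $\bar L$, and define

$$\lambda=(\lambda_0K')*\bar L\kappa,\qquad \nu=\tilde\lambda*\varepsilon .$$

By (3), $\nu\in\mathcal G_s(\beta\Psi)$. Since $L$ is linear and onto,

$$\bar L\nu=(\lambda_0K')*\bar L(\kappa*\varepsilon)=(\lambda_0K')*\bar LU_\eta=\lambda_0K'K_\eta=\lambda_0K.$$

The image of $\lambda_0K$ under $\bar f_0$ is $\lambda_0K_\delta=\mu$.

*Part iii).* Put $\eta=(4|S|)^{-2}$, and let $\beta$ be large enough for Lemma 3.3.2. Choose a stationary $\lambda$ on $\mathbb F_q^\Gamma$ which factors onto the given action. Let $X,\xi,\zeta$ be independent with laws $\tilde\lambda,\varepsilon,\kappa$. By (3), it suffices to show that $X$ is a factor of $X+\xi$.

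Call a configuration *sparse* if, for each site $t$ and all large $m$, every self-avoiding path of $m$ sites starting at $t$ has fewer than $m/2$ nonzero sites. Under $U_\eta$ this fails for given $t,m$ with probability at most $|S|^m2^m\eta^{m/2}=2^{-m}$. By the Borel–Cantelli lemma, $\xi+\zeta$ is a.s. sparse.

Suppose that $x+u=x'+u'$ with $x,x'\in\mathcal C$ and $u,u'$ sparse. The restriction of $x-x'$ to a connected component of its support belongs to $\mathcal C$, so every component is infinite by Lemma 3.3.1 i). If $x\ne x'$, there is thus an infinite self-avoiding path at every site of which $u$ or $u'$ is nonzero. This contradicts sparseness.

Hence $(x,u)\mapsto x+u$ is injective on a Borel set which a.s. contains $(X,\xi+\zeta)$. It follows that $X=\theta(X+\xi+\zeta)$ a.s. for a Borel map $\theta$. By independence and Fubini's theorem, we may replace $\zeta$ in this identity by a suitable fixed configuration. So $X$ is a.s. a measurable function of $X+\xi$. That function is a.s. equivariant because the pair $(X,X+\xi)$ is stationary. □

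**Proof of Theorem 3.1.** On any $\Gamma$, hidden Gibbs laws are noisy. Indeed, by Lemma 3.3.3 the hidden field has law $\lambda K_\eta$. Applying $K_\eta$ and then $f$ gives a stochastic matrix with entries at least $\eta/|E'|$. By (1), the observed law belongs to $\mathcal N_\delta$ with $\delta=\eta M/|E'|$.

Therefore (a) implies (b) and (c) by Theorem 3.2. It also implies (d), because $\lambda K_\delta\to\lambda$ as $\delta\to0$.

If $\Gamma$ is amenable, Lemma 3.3.4 with $\delta=0$ excludes (d). With $\delta=1/2$, the lemma and Baire's theorem give a noisy law which is not hidden Markov. This excludes (b) and (c). □

### 3.4 Proof of the first basic lemma

By Kesten's theorem [11], the operator $P\psi(t)=|S|^{-1}\sum_{s\in S}\psi(ts)$ has norm $\rho<1$ on $\ell^2(\Gamma)$. Choose $\ell$ with $\rho^\ell\le1/4$ and put $n=|S|^\ell$. For a word $w=(s_1,\dots,s_\ell)\in S^\ell$, write $tw=ts_1\cdots s_\ell$ and $w^*=(s_\ell^{-1},\dots,s_1^{-1})$. For every finite $V$,

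$$\#\{(t,w):t\in V,\ tw\in V\}=n\langle1_V,P^\ell1_V\rangle\le n|V|/4.\tag{4}$$

Let $q>n$, and choose distinct nonzero elements $\alpha_w\in\mathbb F_q$, one for each word. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree at most $n/4$. For $u\in\mathcal P^\Gamma$ consider the equations

$$u_t(\alpha_w)=u_{tw}(\alpha_{w^*}),\qquad t\in\Gamma,\ w\in S^\ell.\tag{5}$$

The equations for $(t,w)$ and $(tw,w^*)$ are the same. We say that $u$ *fails at* $t$ if (5) is false for that $t$ and some $w$.

**Lemma 3.4.1** *i) A finitely supported $u$ fails at no fewer than $|u|/2$ sites.*

*ii) For every $z\in\mathbb F_q^\Gamma$ there is a solution of (5) with $u_t(0)=z_t$ for all $t$.*

**Proof.** For i), let $V$ be the support of $u$. A nonzero member of $\mathcal P$ has at most $n/4$ roots, so at least $3n|V|/4$ pairs $(t,w)$ have $t\in V$ and $u_t(\alpha_w)\neq0$. By (4), at least $n|V|/2$ of them have $tw\notin V$. For these pairs (5) is false, and each site accounts for at most $n$ of them.

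For ii), by compactness it is enough to find, for each finite $V$, polynomials $(u_t)_{t\in V}$ with $u_t(0)=z_t$ which satisfy (5) whenever $t,tw\in V$. We use induction on $|V|$. By (4), some $t\in V$ has at most $n/4$ words $w$ with $tw\in V$. Take a solution on $V\setminus\{t\}$, and prescribe

$$u_t(0)=z_t,\qquad u_t(\alpha_w)=\begin{cases}u_{tw}(\alpha_{w^*})&\text{if }tw\in V\setminus\{t\},\\0&\text{if }tw=t.\end{cases}$$

These are at most $\lfloor n/4\rfloor+1$ values at distinct points. Interpolation gives $u_t\in\mathcal P$, and all the required equations hold. □

It remains to pass to nearest neighbors. Let $B$ be the ball of radius $\ell$. Reading a word in a subscript of $\xi$ as the group element it represents, define

$$G=\{\xi\in\mathcal P^B:\ \xi_1(\alpha_w)=\xi_w(\alpha_{w^*})\text{ for all }w\},\qquad L(\xi)=\xi_1(0),$$

$$R_s=\{(\xi,\xi')\in G^2:\ \xi_{sb}=\xi'_b\text{ whenever }b,sb\in B\}.$$

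These subspaces have the required symmetry. If $u$ solves (5), then $x_t=(u_{tb})_{b\in B}$ defines an element of $\mathcal C$ with $L(x_t)=u_t(0)$. This proves part ii) of Lemma 3.3.1.

For part i), let $x\in G^\Gamma$ have finite support and put $u_t=(x_t)_1$. Call $t$ *bad* if $tB$ contains a violated edge. There are at most $|B|H(x)$ bad sites. If $t$ is not bad and $b=s_1\cdots s_k$ with $k\le\ell$, then

$$(x_t)_b=(x_{ts_1})_{s_2\cdots s_k}=\dots=(x_{tb})_1=u_{tb}.$$

Since $x_t\in G$, it follows that $u$ does not fail at $t$. Lemma 3.4.1 i) gives $|u|\le2|B|H(x)$.

The same identity shows that if $x_t\neq0$, then either $t$ is bad or $tB$ meets the support of $u$. Hence

$$|x|\le|B|H(x)+|B||u|\le3|B|^2H(x).\qquad\square$$

### 3.5 A positivity criterion

The second and third basic lemmas each assert that a certain signed measure is nonnegative. Both rest on the convergence theorem for the cluster expansion ([12]; see Proposition 5.3 and Theorem 5.4 of [5]), which we use in the following form.

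Consider finitely many *polymers* $\gamma$, each with a nonempty finite set $D(\gamma)$ and a complex weight $\omega(\gamma)$. Let $Z(\omega)$ be the sum of $\prod\omega(\gamma)$ over all families of polymers with pairwise disjoint sets $D(\gamma)$. Suppose that

$$\sum_{\gamma:\,t\in D(\gamma)}|\omega(\gamma)|e^{|D(\gamma)|}\le1\quad\text{for every point }t.\tag{6}$$

Then

$$Z(\omega)=\exp\sum_{k\ge1}\sum_{\gamma_1,\dots,\gamma_k}\varphi(\gamma_1,\dots,\gamma_k)\prod_i\omega(\gamma_i),\tag{7}$$

where the coefficients $\varphi$ are real and depend only on which pairs of the sets $D(\gamma_i)$ intersect. Moreover, for every $t$,

$$\sum_{k\ge1}\ \sum_{\gamma_1,\dots,\gamma_k:\ t\in\bigcup D(\gamma_i)}|\varphi(\gamma_1,\dots,\gamma_k)|\prod_i|\omega(\gamma_i)|\le1.\tag{8}$$

(Take $a(\gamma)=|D(\gamma)|$ in [5]. The bound given there, multiplied by $|\omega(\gamma_1)|$ and summed over the $\gamma_1$ with $t\in D(\gamma_1)$, yields (8).)

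**Lemma 3.5.1** *Let $(D_i)$ be a finite family of nonempty finite sets, and write $D(I)=\bigcup_{i\in I}D_i$. Let $Q$ be a real function of sets of indices such that $Q(\emptyset)=1$ and $Q(I\cup J)=Q(I)Q(J)$ whenever $D(I)\cap D(J)=\emptyset$. Suppose that $|Q(I)|\le\prod_{i\in I}b_i$, where*

$$\sum_{i:\,t\in D_i}b_ie^{2|D_i|}\le1\quad\text{for every }t.$$

*Then $\sum_IQ(I)>0$.*

**Proof.** Join two indices if their sets intersect. Take as polymers the nonempty connected sets $J$ of indices, with sets $D(J)$ and weights $Q(J)$. Splitting $I$ into components shows that $\sum_IQ(I)=Z(Q)$. It suffices to check (6), since (7) then expresses this sum as the exponential of a real number.

Let $T_m$ be the maximum over $t$ of

$$\sum_J\prod_{i\in J}b_ie^{|D_i|},$$

where $J$ ranges over the polymers with $|J|\le m$ and $t\in D(J)$. Thus $T_0=0$. From such a $J$ remove an index $i$ with $t\in D_i$. Each remaining component has at most $m-1$ members and covers a point of $D_i$, and no two components cover the same point. Therefore

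$$T_m\le\max_t\sum_{i:\,t\in D_i}b_ie^{|D_i|}(1+T_{m-1})^{|D_i|}.$$

By induction $T_m\le1$ for all $m$, which implies (6). □

### 3.6 Proof of the second basic lemma

Put

$$\Lambda=2e^2|G|/\eta,\qquad C_0=6e^{|S|+2}|S|^2|G|^2.$$

For finite $V$, identify $G^V$ with the configurations vanishing outside $V$. Let $\varepsilon_V$ be the law on $G^V$ proportional to $e^{-\beta H}$. This is the Gibbs distribution with zero boundary condition.

*The thermal law.* Take as polymers the nonzero $\gamma\in G^V$ with connected support. Let $D(\gamma)$ be the set of edges touching the support, and let $\omega(\gamma)=e^{-\beta H(\gamma)}$. Each configuration is uniquely a sum of polymers with disjoint sets $D(\gamma)$, and $H$ is additive over this sum.

A connected set of $m$ sites containing a given site can be traversed by a walk of length $2(m-1)$ from that site. Hence at most $2(|S|^2|G|)^m$ polymers with $|\gamma|=m$ touch a given edge. Also $|D(\gamma)|\le|S||\gamma|$ and $H(\gamma)\ge c|\gamma|$. The assumption on $\eta$ gives

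$$|S|^2|G|e^{|S|}\Lambda e^{-c\beta}\le1/3.$$

Since $2\sum_{m\ge1}3^{-m}=1$, condition (6) holds even for the larger weights $\omega(\gamma)\Lambda^{|\gamma|}$.

Let $\chi$ be a character of $G^\Gamma$. Applying (7) to the weights $\omega\chi$ and $\omega$, we obtain the Fourier transform

$$\hat\varepsilon_V(\chi)=\exp\sum_{k\ge1}\sum_{\gamma_1,\dots,\gamma_k}\varphi(\gamma_1,\dots,\gamma_k)\big(\chi(\gamma_1+\dots+\gamma_k)-1\big)\prod_i\omega(\gamma_i).\tag{9}$$

The character depends on finitely many sites, and only tuples whose supports meet these sites contribute. The bound (8) is uniform in $V$, so the corresponding series over all polymers in $\Gamma$ converges absolutely. As $V\uparrow\Gamma$, (9) therefore tends to a nonzero limit which is unchanged by shifting $\chi$.

Consequently $\varepsilon_V$ converges weakly to a stationary law $\varepsilon$. As a limit of finite-volume Gibbs distributions, $\varepsilon$ belongs to $\mathcal G_s(\beta\Psi)$.

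Now collect the terms of (9) according to $x=\gamma_1+\dots+\gamma_k$. Since $|x|\le\sum|\gamma_i|$, the bound (8) for the larger weights gives real numbers $a(x)$, $x\in G^V\setminus\{0\}$, with

$$\hat\varepsilon_V(\chi)=\exp\sum_xa(x)(\chi(x)-1),\qquad\sum_{x:\,x_t\ne0}|a(x)|\Lambda^{|x|}\le1\quad(t\in V).\tag{10}$$

*The complementary law.* Write $\langle x\rangle$ for the unit mass at $x$. Using the convolution exponential, define a signed measure $\tau_x$ by

$$\exp(-a(x)\langle x\rangle)=\langle0\rangle+\tau_x.$$

It is carried by multiples of $x$, and its total variation is at most $e^{|a(x)|}-1\le2|a(x)|$. Let $U_V$ be the marginal of $U_\eta$ on $G^V$. With products denoting convolution, set

$$\kappa_V=e^{\sum_xa(x)}\;U_V*\prod_x(\langle0\rangle+\tau_x).$$

By (10), $\hat\kappa_V=\hat U_V/\hat\varepsilon_V$. In particular $\kappa_V$ has total mass one. We claim that it is positive.

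Fix $y\in G^V$. Apply Lemma 3.5.1 with the configurations $x\ne0$ as indices, with $D_x$ the support of $x$, and with

$$Q(I)=\frac{(U_V*\prod_{x\in I}\tau_x)(y)}{U_V(y)}=\sum_{(v^x)_{x\in I}}\ \prod_{x\in I}\tau_x(v^x)\prod_{t\in D(I)}\frac{p(y_t-\sum_{x\in I}v^x_t)}{p(y_t)}.$$

Here $p$ is the one-site marginal of $U_\eta$, and $v^x$ ranges over the multiples of $x$. Each $v^x$ vanishes outside $D_x$, so $Q$ factorizes as required. Since $\eta/|G|\le p\le1$, we may take

$$b_x=2|a(x)|(|G|/\eta)^{|x|}.$$

Then $b_xe^{2|x|}\le|a(x)|\Lambda^{|x|}$, and (10) supplies the remaining hypothesis of the lemma. Thus

$$\kappa_V(y)=e^{\sum_xa(x)}\,U_V(y)\sum_IQ(I)>0.$$

Finally, $\hat\kappa_V(\chi)\to\hat U_\eta(\chi)/\hat\varepsilon(\chi)$ for every $\chi$ as $V\uparrow\Gamma$. Hence the probabilities $\kappa_V$ converge weakly to a stationary probability $\kappa$ with $\kappa*\varepsilon=U_\eta$. □

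### 3.7 Proof of the third basic lemma

Choose $r$ so that the sets of diameter greater than $r$ contribute at most $1/8$ to the sum (2). Call these sets *long*. Let $B$ now be the ball of radius $r$, and put

$$\eta=\tfrac12|B|^{-1}e^{-2\|\Phi\|-2|B|}.$$

Fix a finite $V$. Let $A_t$ average a function over its coordinate at $t$. These operators are commuting projections. On mass functions of configurations in $V$, the noise $K_\eta$ acts as $\prod_{t\in V}(1-\eta+\eta A_t)$. Its inverse is

$$(1-\eta)^{-|V|}\prod_{t\in V}(1-\eta A_t).\tag{11}$$

We show that (11) maps each conditional distribution $p=\pi_V^\Phi[\,\cdot\,|x_{V^c}]$ to a positive function.

Fix $x$. For $T\subset V$, let $x^T$ be obtained from $x$ by replacing the coordinates in $T$ with independent uniform symbols. Then

$$\frac{\big(\prod_{t\in V}(1-\eta A_t)p\big)(x_V)}{p(x_V)}=\sum_{T\subset V}(-\eta)^{|T|}\,\mathbb E\,e^{H_V^\Phi(x)-H_V^\Phi(x^T)}.\tag{12}$$

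Write $H_V^\Phi=H^0+\sum_{\emptyset\ne D\subset V}\Phi'_D$. Here $\Phi'_D$ is the sum of $\Phi_W$ over the long sets with $W\cap V=D$, and $H^0$ contains the remaining terms. Put

$$g_D=e^{\Phi'_D(x)-\Phi'_D(x^T)}-1,$$

so that $|g_D|\le4\|\Phi'_D\|_\infty$. Expanding $\prod_D(1+g_D)$ turns (12) into $\sum_{T,\mathcal D}Q(T,\mathcal D)$, where $\mathcal D$ ranges over families of nonempty subsets of $V$ and

$$Q(T,\mathcal D)=(-\eta)^{|T|}\,\mathbb E\Big[e^{H^0(x)-H^0(x^T)}\prod_{D\in\mathcal D}g_D\Big].$$

We apply Lemma 3.5.1 with two kinds of indices. A site $t\in V$ has the set $tB$ and the bound $b_t=\eta e^{2\|\Phi\|}$. A subset $D$ has the set $D$ and the bound $b_D=4\|\Phi'_D\|_\infty$.

Suppose that $(T,\mathcal D)$ splits into two parts whose sets have disjoint unions. Then no term of $H^0$ involves randomized sites of both parts, and each $g_D$ involves only randomized sites of its own part. By independence, $Q$ factorizes. The sum in the hypothesis of the lemma is at most

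$$|B|\,\eta\,e^{2\|\Phi\|+2|B|}+4\cdot\tfrac18=1.$$

Therefore (12) is positive.

The marginal on $V$ of any $\nu\in\mathcal G_s(\Phi)$ is an average of such distributions $p$. Its image $\lambda_V$ under (11) is thus nonnegative. The one-site matrix $K_\eta^{-1}$ has row sums one, so the $\lambda_V$ form a consistent, shift-invariant family of probabilities. Their extension $\lambda$ satisfies $\lambda K_\eta=\nu$. □

### 3.8 Proof of the fourth basic lemma

By amenability, choose a finite $V$ with $2^{|V|/5}>N^{|\partial V|}$. Since $\Gamma$ is infinite, there is $h\notin V^{-1}V$. Then $Vh\cap V=\emptyset$.

The sets $\{t,th,th^2\}$ and $\{t',t'h,t'h^2\}$ can meet only if $t'=th^j$ with $|j|\le2$. A greedy choice therefore gives $V'\subset V$ with $|V'|\ge|V|/5$ for which these sets are pairwise disjoint.

For a law $\mu$ on $E^\Gamma$ consider the matrix

$$\mathsf T(\mu)=\big(\mu[Y_{V'}=y,\ Y_{V'h}=y']\big)_{y,y'}.$$

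If $Y=\bar f(X)$ with $X$ Markov on at most $N$ states, then $Y_{V'}$ and $Y_{V'h}$ are conditionally independent given $X_{\partial V}$. Hence

$$\operatorname{rank}\mathsf T(\mu)\le N^{|\partial V|}.\tag{13}$$

Condition (13) defines a closed subset of $\mathcal N_\delta$. We must show that its interior in $\mathcal N_\delta$ is empty.

Let $(\xi_t)$ be independent fair bits, and let $\lambda_0$ be the law of the stationary field $Y_t=\xi_t\xi_{th}$. The pairs $(Y_t,Y_{th})$, $t\in V'$, are independent. Within a pair, each variable has mean $1/4$ and the product has mean at least $1/8$. So the joint distribution of the pair on $\{0,1\}^2$ is a matrix of rank two, and

$$\operatorname{rank}\mathsf T(\lambda_0)=2^{|V'|}>N^{|\partial V|}.$$

Since $\delta<1$, applying $K_\delta$ multiplies this matrix on both sides by invertible matrices. Thus $\mu_0=\lambda_0K_\delta$ has a nonzero minor of order $N^{|\partial V|}+1$.

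Now let $\mu\in\mathcal N_\delta$ be arbitrary. The same minor of $\mathsf T((1-\theta)\mu+\theta\mu_0)$ is a polynomial in $\theta$ which does not vanish at $\theta=1$. It is therefore nonzero for all small $\theta>0$. These mixtures belong to $\mathcal N_\delta$, violate (13), and converge to $\mu$ as $\theta\to0$. □

## References

[1] L. Bartholdi. *Amenability of groups is characterized by Myhill's theorem* (with an appendix by D. Kielak). J. Eur. Math. Soc. 21, 2019.

[2] M. Boyle and K. Petersen. *Hidden Markov processes in the context of symbolic dynamics.* arXiv:0907.1858, 2009.

[3] E. Broman, O. Häggström, and J. Steif. *Refinements of stochastic domination.* Probab. Theory Related Fields 136, 2006.

[4] C. Conley, A. Marks, and R. Tucker-Drob. *Brooks's theorem for measurable colorings.* Forum Math. Sigma 4, 2016; arXiv:1601.03361.

[5] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems.* Cambridge University Press, 2017.

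[6] S. Geman, A. Kehagias, and H. Künsch. *Consistent Estimation of Stationary Processes and Stationary Random Fields.* Technical Report, Brown University, 1993.

[7] E. J. Gilbert. *On the identifiability problem for functions of finite Markov chains.* Ann. Math. Statist. 30, 1959.

[8] B. M. Gurevich and A. A. Tempelman. *Markov approximation of homogeneous lattice random fields.* Probab. Theory Related Fields 131, 2005.

[9] A. Heller. *On stochastic processes derived from Markov chains.* Ann. Math. Statist. 36, 1965.

[10] J. Jonasson and J. Steif. *Amenability and phase transition in the Ising model.* J. Theoret. Probab. 12, 1999.

[11] H. Kesten. *Full Banach mean values on countable groups.* Math. Scand. 7, 1959.

[12] R. Kotecký and D. Preiss. *Cluster expansion for abstract polymer models.* Comm. Math. Phys. 103, 1986.

[13] H. Künsch, S. Geman, and A. Kehagias. *Hidden Markov random fields.* Ann. Appl. Probab. 5, 1995.

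[14] D. Ornstein and B. Weiss. *Entropy and isomorphism theorems for actions of amenable groups.* J. Analyse Math. 48, 1987.

[15] B. Placke, G. Sommers, N. Breuckmann, T. Rakovszky, and V. Khemani. *Expansion creates spin-glass order in finite-connectivity models: a rigorous and intuitive approach from the theory of LDPC codes.* arXiv:2507.13342, 2025.

[16] G. Ray and Y. Spinka. *Characterizations of amenability through stochastic domination and finitary codings.* arXiv:2304.13784, 2023.

[17] B. Seward. *Every action of a non-amenable group is the factor of a small action.* J. Mod. Dyn. 8, 2014; arXiv:1311.0738.

[18] A. Shamir. *How to share a secret.* Comm. ACM 22, 1979.

[19] M. Sipser and D. Spielman. *Expander codes.* IEEE Trans. Inform. Theory 42, 1996.

[20] R. M. Tanner. *A recursive approach to low complexity codes.* IEEE Trans. Inform. Theory 27, 1981.
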